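# Self-Configuration Reduces the Bandwidth of Near-Optimal Distributed Bandit Coordination from Almost Linear to Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many neighbors each of $n$ agents must listen to for the team to coordinate near-optimally, and how much is gained by letting the agents choose those neighbors. We use the model of Xu and Tzoumas: a message carries only its sender's action, nothing is relayed, and feedback is bandit. For two standard objectives of active sensing, we give a distributed algorithm with ratio $1-1/e-\epsilon$ and at most logarithmic bandwidth. For coverage, $d+1$ neighbors suffice, where $d$ is the VC dimension of the overlaps inside one field of view. This means ten neighbors for any number of planar cameras, and $\log_2L+1$ when a field of view contains at most $L$ targets. The threshold is exact: with $d$ neighbors, every algorithm has worst-case ratio $O(n^{-1/(2d+2)})$. For Gaussian information gain, $O(\log n)$ neighbors suffice and $\Omega(\log n/\log\log n)$ are necessary. In contrast, if the network is chosen independently of the objective, even at random and anew at each step, then a constant ratio in polynomial time requires $n^{1-o(1)}$ neighbors for both objectives.

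## I. Introduction

A team of cameras or robots that monitors an unknown environment must keep its members from gathering the same information. Xu and Tzoumas [1] study this task under three restrictions:

*(a) Bandwidth:* An agent hears at most $\alpha$ other agents in a time step.

*(b) No relays:* A message contains only the current action of its sender.

*(c) Bandit feedback:* An agent can evaluate the objective only on the actions it has just taken or heard.

Under these restrictions, the $n$ agents choose actions $a_{i,t}$ to maximize

$$\sum_{t=1}^T f(\{a_{i,t}\}_{i\in\mathcal N}),\tag{1}$$

where $f$ is non-decreasing and submodular. Standard choices for $f$ are coverage and Gaussian information gain.

Without the restrictions, Sequential Greedy has ratio $1/2$ [2], and the best polynomial-time ratio is $1-1/e$ [3], [4]. Consensus methods also reach $1-1/e$, but they exchange vectors indexed by all actions of the team [5]. When greedy agents see only a few others, their worst-case ratio is of order $\alpha/n$ [6], [7]. For general submodular functions under a cardinality constraint, a loss of this order is unavoidable if only small sets can be evaluated [8].

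The proposal of [1] is to let the network configure itself. In their algorithm, Anaconda, each agent learns to listen to the agents that overlap with it most. Its guarantees depend on the curvature $\kappa_f$, which equals $1$ as soon as one useful action is redundant given all the others. In that case the guarantee is $1/(1+\beta)$, where $\beta$ is measured after the run. The only bound given for $\beta$ is a graph invariant of size at least $n/(\alpha+1)$. Later algorithms [9], [10] guarantee $1/(1+\kappa_f)$ minus a term for the overlap with non-neighbors.

Two questions therefore remain. Can a sparse self-configured network guarantee a constant ratio for the objectives used in sensing? And can it do what no network fixed in advance can do? The evidence in [1] for the second is numerical.

**Contributions.** We answer both questions positively. The table gives the bandwidths for fixed $\epsilon$. Here $L$ is the number of overlap patterns inside one field of view, and $d\le\log_2L$ is their VC dimension.

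| Objective | Sufficient for $1-1/e-\epsilon$ | Necessary for any constant ratio | Necessary in polynomial time without self-configuration |
|---|---|---|---|
| Coverage | $d+1$ | $d+1$ | $n^{1-o(1)}$, already for $L\le n$ |
| Gaussian information | $O(\log n)$ | $\Omega(\log n/\log\log n)$ | $n^{1-o(1)}$ |

*a) Approximation performance:* Our algorithm has ratio at least $1-1/e-\epsilon$ at every curvature (Theorems 1 and 2). At $\kappa_f=1$, this exceeds the guarantee $1/2$ of [1] for the *complete* network. For the camera task of [1], ten neighbors suffice however many cameras overlap (Corollary 1).

*b) Optimal bandwidth:* For coverage, one neighbor fewer makes the ratio of every algorithm polynomially small. For Gaussian information, our bandwidth is optimal up to a factor $O(\log\log n)$ (Theorem 3).

*c) Scalability:* The number of action updates does not depend on $n$. For coverage with bounded $L$, the decision time is $O(n)$ in dense networks and independent of $n$ in bounded-degree ones (Corollary 2).

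*d) Necessity of self-configuration:* Self-configuration saves an exponential factor in bandwidth (Theorem 4). Obtaining this saving requires a reward different from that of [1] (Proposition 2).

**Comparison with earlier techniques.** Several ingredients are known.

- *Unions from intersections.* Linial and Nisan [11] initiated this subject, and hiding a hard instance among idle agents is their dilution argument. The size of a union in a universe of $U$ points is determined by intersections of $O(\log U)$ sets [12]. It can also be found with $nU$ adaptive queries of unrestricted size [13], [14]. Gao and Gao [14] compare adaptive and non-adaptive queries for its exact computation. Our Lemma 1 combines these ideas with the classical link between VC dimension and low-order moments [15], [16]. Our coverage lower bound uses the Möbius function of the subspace lattice, as does [17].
- *Matrices from minors.* Recovering signs along chordless cycles, and the signed cycle as an obstruction, come from [18], [19]. Those works recover the whole matrix, which can require minors of order $n$. We show that logarithmic order suffices for approximation, using ball growing [20], and that it is almost necessary.
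- *Rewards.* We use the non-oblivious weights of Filmus and Ward [21] (see also [22]), a smoothness argument [23], and adaptive gradient steps [24].

## II. Distributed Coordination with Limited Bandwidth

We use the following notation:

- $\mathcal N=[n]$ is the set of agents, with $n\ge3$.
- The action sets $\mathcal V_i$ are disjoint, have size at most $m$, and have union $\mathcal V$.
- A set of actions is *feasible* if it has at most one action per agent. It is a *joint action* if it has exactly one per agent.
- $f(a\,|\,\mathcal A)\triangleq f(\mathcal A\cup\{a\})-f(\mathcal A)$.

The function $f:2^{\mathcal V}\to\mathbb R$ is non-decreasing and submodular, with $f(\emptyset)=0$. Its maximum over joint actions is $\mathsf{OPT}>0$. Its curvature $\kappa_f$ is the least $\kappa\in[0,1]$ such that $f(a\,|\,\mathcal A)\ge(1-\kappa)f(a)$ whenever $a\notin\mathcal A$.

**Communication constraints.** Agent $i$ can hear only agents in a given set $\mathcal M_i\subseteq\mathcal N\setminus\{i\}$. We let $\Delta\ge1$ bound all $|\mathcal M_i|$.

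**Problem 1** (Coordination and Network Design [1]). *At each step $t$, each agent $i$ selects $a_{i,t}\in\mathcal V_i$ and $\mathcal N_{i,t}\subseteq\mathcal M_i$ with $|\mathcal N_{i,t}|\le\alpha$. It then receives the current actions of $\mathcal N_{i,t}$, and may evaluate $f$ on subsets of these actions and its own. With $\mathcal A_t\triangleq\{a_{i,t}\}_{i\in\mathcal N}$, the goal is to maximize*

$$R_T\triangleq\frac{1}{T\cdot\mathsf{OPT}}\,\mathbb E\sum_{t=1}^Tf(\mathcal A_t).$$

As in [1], evaluations are exact and $f$ does not change over time.

**Definition 1** ($f$-Agnostic Network). *An algorithm has an $f$-agnostic network if its random seed determines all sets $\mathcal N_{i,t}$, independently of $f$.*

Fixed graphs, nearest neighbors, round-robin schedules and random neighbors are all $f$-agnostic.

**Definition 2** (Coverage and Overlap Dimension). *A coverage objective is $f(\mathcal S)=\mu(\bigcup_{a\in\mathcal S}C_a)$, for an unknown finite measure $\mu$ and unknown footprints $C_a$. Given a joint action and an agent $i$, the pattern of a point $x\in C_{a_i}$ is the vector $(\mathbf 1[x\notin C_{a_j}])_{j\ne i}$. Let $\mathcal P$ be the set of patterns of positive measure. A set $S$ of agents is shattered if $\mathcal P$ realizes all $2^{|S|}$ vectors on $S$. Over all agents and joint actions, let $L$ be the largest size of $\mathcal P$, and let the overlap dimension $d$ be the largest size of a shattered set.*

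Clearly $d\le\log_2L$. In *target counting*, $\mu$ counts targets, and $L$ is at most the largest number of targets in a footprint.

For coverage, we assume that $\mathcal M_i$ contains every agent whose footprints can overlap those of $i$. This holds when the communication range is at least twice the sensing range. We also assume that the agents know $L$ and $\Delta$; common upper bounds can be used in their place.

**Definition 3** (Gaussian Information). *A Gaussian objective is $f(\mathcal S)=\ln\det(I+K_{\mathcal S})$, where $K_{\mathcal S}$ is a principal submatrix of an unknown real positive semidefinite matrix $K$.*

This is twice the information that scalar measurements with covariance $K$ and independent unit noise give about a Gaussian field. For this objective we take $\mathcal M_i=\mathcal N\setminus\{i\}$. Coverage satisfies the 2nd-order submodularity assumed in [1]. Gaussian information need not, and we do not use that property.

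## III. Coordination via Virtual Neighborhoods (Vista)

We present the algorithm Vista. The agents hold their actions fixed during an *epoch*. In each step of the epoch, an agent listens to a small group, chosen according to what it has learned so far. From the results it computes its marginal gain against a much larger set of agents.

### A. Virtual Neighborhoods

**Definition 4** (Virtual Neighborhood). *A virtual neighborhood assigns a set $\mathcal B(a,\mathcal A)\subseteq\mathcal A\setminus\{a\}$ to every feasible $\mathcal A$ and $a\in\mathcal A$, so that $\mathcal B(a,\mathcal A)\subseteq\mathcal B(a,\mathcal A')$ whenever $\mathcal A\subseteq\mathcal A'$.*

- *It has loss $\beta\ge1$ if, for every feasible $\mathcal A$ and every ordering of $\mathcal A$,*
$$\sum_{a\in\mathcal A}f\big(a\,|\,\mathcal B(a,\mathcal A)\cap\mathcal A_{<a}\big)\le\beta f(\mathcal A),\tag{2}$$
*where $\mathcal A_{<a}$ is the set of actions that precede $a$.*
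- *It is $(\alpha,H)$-probeable if, whenever a joint action $\mathcal A$ is held for $H$ steps, each agent $i$ can use bandwidth $\alpha$ to determine $\mathcal B(a_i,\mathcal A)$ and $f(a_i\,|\,\mathcal S)$ for all $\mathcal S\subseteq\mathcal B(a_i,\mathcal A)$.*

The loss plays the role of the parameter $\beta$ in [1], but we will bound it in advance.

### B. Action Coordination

**Algorithm 1: Vista for Agent $i$**

*Input:* An exploration rate $\delta\in(0,1/2]$ and an $(\alpha,H)$-probeable virtual neighborhood $\mathcal B$.

Start with $p$ uniform on $\mathcal V_i$ and $\Gamma=0$. In each epoch:

1. With probability $\delta$, *explore* by drawing $a_i$ uniformly. Otherwise, draw $a_i$ from $p$.
2. Hold $a_i$ for $H$ steps, and select neighbors as in Section III-C. Let $\mathcal A$ denote the joint action.
3. If not exploring, end the epoch. Otherwise, draw independent uniform marks $\theta_j\in[0,1]$ and compute
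$$r=\int_0^1e^{z-1}f\big(a_i\,\big|\,\{a_j\in\mathcal B(a_i,\mathcal A):\theta_j\le z\}\big)\,dz.$$
4. Let $v\in\mathbb R^{\mathcal V_i}$ equal $|\mathcal V_i|r/\delta$ at $a_i$ and zero elsewhere. Add $\|v\|_2^2$ to $\Gamma$.
5. If $\Gamma>0$, replace $p$ by the Euclidean projection of $p+v/\sqrt\Gamma$ onto the probability simplex.

The integral is a sum of at most $n$ explicit terms. The agents need no shared randomness and no knowledge of $T$ or of the scale of $f$.

**Proposition 1** (Approximation Performance of Vista). *There is an absolute constant $C$ with the following property. If $\mathcal B$ has loss $\beta$, $\epsilon\in(0,1)$ and $\delta=\epsilon/8$, then*

$$R_T\ge\frac{e-1}{e\beta-1+\kappa_f}-\epsilon\qquad\text{for all }T\ge CHm^3/\epsilon^5.$$

The proof is in Appendix A. We keep this choice of $\delta$ and $C$ below.

### C. Neighbor Selection

**Coverage.** Agent $i$ relabels $\mathcal M_i$ as $1,2,\dots$ and refines its own footprint one agent at a time. Let $w_j(y)$ be the measure of the points of $C_{a_i}$ whose pattern on $[j]$ is $y$, and let $\mathcal P_j$ be the support of $w_j$. Write $y^S=\prod_{h\in S}y_h$.

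Given $w_j$, the agent finds sets $S\subseteq[j]$ of size at most $d$ whose monomials $y^S$ form a basis of the functions on $\mathcal P_j$. It listens to each group $S\cup\{j+1\}$ for one step, and solves a linear system for $w_{j+1}$.

**Lemma 1** (Probing for Coverage). *The virtual neighborhood $\mathcal B(a_i,\mathcal A)=\{a_j\in\mathcal A:j\in\mathcal M_i\}$ has loss $1$ and is $(d+1,L\Delta)$-probeable.*

**Gaussian information.** Let $\alpha\ge4$ and $\rho=\lfloor\alpha/4\rfloor$. The *correlation graph* $G[\mathcal A]$ joins distinct $a,a'\in\mathcal A$ when $K_{aa'}\ne0$. Let $\mathcal B(a,\mathcal A)$ consist of the other actions within distance $2\rho$ of $a$ in this graph.

Agent $i$ first listens to all pairs of agents, which reveals $G[\mathcal A]$. It then builds a breadth-first tree from $a_i$ to depth $2\rho$. For each non-tree edge between vertices of the tree, it listens to the agents on the two tree paths from that edge to the root.

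**Lemma 2** (Probing for Gaussian Information). *This virtual neighborhood is $(\alpha,n^2)$-probeable.*

**Lemma 3** (Loss for Gaussian Information). *It has loss $n^{1/(\rho+1)}\le n^{4/(\alpha+1)}$.*

Lemma 3 assumes neither decay of correlations nor a bound on the signal-to-noise ratio. The three lemmas are proved in Appendix B.

## IV. Suboptimality Guarantees

We first state what Vista achieves, and then show that its bandwidth is needed. The proofs are in Appendices B and C.

### A. Achievable Ratios

**Theorem 1** (Performance for Coverage). *If $\alpha\ge d+1$, and in particular if $\alpha>\log_2L$, then Vista guarantees*

$$R_T\ge\frac{e-1}{e-1+\kappa_f}-\epsilon\ge1-\frac1e-\epsilon\qquad\text{for all }T\ge CL\Delta m^3/\epsilon^5.$$

The ratio $(e-1)/(e-1+\kappa_f)$ exceeds $1/(1+\kappa_f)$ for every $\kappa_f>0$. Moreover, it is NP-hard to approximate maximum coverage within any constant above $1-1/e$ [4]. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even a centralized polynomial-time planner cannot improve the worst-case ratio.

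**Corollary 1** (Ten Neighbors for Area Monitoring). *Suppose the footprints are circular sectors in the plane, with arbitrary positions, radii and angles, and $\mu$ has a density. Then $d\le9$ and $L\le9\Delta^2$, so Theorem 1 applies with $\alpha=10$.*

**Theorem 2** (Performance for Gaussian Information). *For $\alpha\ge4$, Vista guarantees*

$$R_T\ge\Big(1-\frac1e\Big)n^{-4/(\alpha+1)}-\epsilon\qquad\text{for all }T\ge Cn^2m^3/\epsilon^5.$$

*In particular, $\alpha\ge4\epsilon^{-1}\ln n$ gives $R_T\ge1-1/e-2\epsilon$.*

### B. Limits for All Algorithms

Our impossibility theorems hold with $\mathcal M_i=\mathcal N\setminus\{i\}$. They hold even if a central planner with unlimited computation sees all observations and makes all decisions.

**Theorem 3** (Necessary Bandwidth). *Fix any algorithm for Problem 1 and any $T$.*

*(i) If $\alpha\le d$, then some target-counting instance of overlap dimension at most $d$ has*
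$$R_T\le9\,n^{-1/(2d+2)}.$$

*(ii) If $\alpha\ge1$ and $\ell=\alpha+2$, then some Gaussian instance has*
$$R_T\le6\,n^{-1/(2\ell\ln\ell)}.$$

For fixed $d$, the $(d+1)$-st neighbor therefore raises the worst-case ratio from polynomially small to at least $1-1/e$. For Gaussian information, any constant ratio requires $\alpha=\Omega(\log n/\log\log n)$.

## V. Decision Time Analysis

Following [1], let $\tau_f$ be the time of one evaluation of $f$, and let $\tau_c$ be the time to transmit one action. As there, we do not charge for arithmetic, which in Vista is polynomial per epoch.

**Corollary 2** (Convergence Time). *Vista reaches the guarantee of Theorem 1 in time $O[(\tau_f+\tau_c)L\Delta m^3/\epsilon^5]$, and that of Theorem 2 in time $O[(\tau_f+\tau_c)n^2m^3/\epsilon^5]$.*

The first bound depends only on local quantities, whereas the bound in [1, Theorem 4] contains a factor $n^2$. The two are not directly comparable: our error is relative to $\mathsf{OPT}$, theirs is additive, and our dependence on $m$ and $\epsilon$ is worse.

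## VI. Necessity of Self-Configuration

We now show that no schedule fixed in advance can replace the adaptive choice of neighbors. The proofs are in Appendix C.

**Theorem 4** (Failure of $f$-Agnostic Networks). *For every $\gamma\in(0,1)$ and $\lambda\ge1$, there is $c>0$ such that the following holds for all large $n$. Every algorithm with an $f$-agnostic network, bandwidth $\alpha\le n^{1-\gamma}$ and horizon $T\le n^\lambda$ has*

$$R_T\le n^{-c}$$

*on some target-counting instance with $m,L\le n^\gamma$, and on some Gaussian instance with $m\le n^\gamma$.*

On all these instances, for fixed $\epsilon$, Vista attains $1-1/e-\epsilon$ within $o(n^5)$ steps with $O(\log n)$ neighbors. Taking $\lambda=5$ gives the exponential separation. Some limit on $T$ is needed, because an $f$-agnostic network could cycle through all $\binom{n-1}{\alpha}$ neighborhoods in every epoch.

Choosing neighbors well is also not enough if the reward remains $f(a_{i,t}\,|\,\{a_{j,t}\}_{j\in\mathcal N_{i,t}})$, as in Anaconda.

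**Proposition 2** (Failure of Marginal-Gain Rewards). *Let $q\ge8$ be a power of two and $n=q^2+q+1$. There is a target-counting instance with $d\le1$ on which the following holds. If $\alpha\le q/4$ and every agent has expected regret $o(T)$ for the reward above, then $\limsup_TR_T\le2/q$, however the neighbors are selected.*

On this instance, Vista attains $1-1/e-\epsilon$ with two neighbors.

## VII. Conclusion

For coverage and Gaussian information, a self-configured network attains the ratio $1-1/e-\epsilon$ with at most logarithmic bandwidth. An $f$-agnostic network needs almost linear bandwidth for any constant ratio in polynomial time. For coverage, the required bandwidth is exactly $d+1$.

**Future work.** We have not closed the factor $\log\log n$ for Gaussian information, and we treat only scalar measurements. Our probing uses the exact feedback and the static objective of Problem 1, so noise and moving targets require further analysis. We have not optimized the dependence on $m$ and $\epsilon$.

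## Appendix A: Approximation Performance of Vista

We prove Proposition 1 in three steps. Let $\mathcal O=\{o_i\}_{i\in\mathcal N}$ be an optimal joint action. Give the agents independent uniform marks $\theta_j$. For a feasible $\mathcal A$, let $\mathcal A^z$ be the set of its actions with mark at most $z$, and let $\mathcal A_{-i}=\mathcal A\setminus\mathcal V_i$. For $a\in\mathcal V_i$, define

$$\phi_a(\mathcal A,z)=f\big(a\,|\,\mathcal B(a,\mathcal A_{-i}\cup\{a\})\cap\mathcal A^z\big),\qquad u_a(\mathcal A)=\mathbb E_\theta\int_0^1e^{z-1}\phi_a(\mathcal A,z)\,dz.$$

The quantity $\phi_a$ does not depend on the action or the mark of agent $i$. By submodularity and the monotonicity of $\mathcal B$, it does not increase when actions are added to $\mathcal A$.

Let $h(z)=\sum_{a\in\mathcal A}\mathbb E_\theta\,\phi_a(\mathcal A,z)$. Apply (2) to the ordering by marks and take expectations, conditioning each term on the mark of its own action. This gives

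$$\int_0^1h(z)\,dz\le\beta f(\mathcal A).\tag{3}$$

**Step 1: A smoothness inequality.** We claim that every joint action $\mathcal A$ satisfies

$$\sum_i\big[u_{o_i}(\mathcal A)-u_{a_i}(\mathcal A)\big]\ge\Big(1-\frac1e\Big)\mathsf{OPT}-\Big(\beta-\frac{1-\kappa_f}e\Big)f(\mathcal A).\tag{4}$$

Let $F(z)=\mathbb E_\theta f(\mathcal A^z)$. Then $F'(z)=\sum_i\mathbb E_\theta f(a_i\,|\,\mathcal A^z\setminus\{a_i\})\le h(z)$. Since $e^{z-1}\le1$ and $\int_0^1F'=f(\mathcal A)$, (3) implies

$$\sum_iu_{a_i}(\mathcal A)=\int_0^1e^{z-1}h(z)\,dz\le\int_0^1e^{z-1}F'(z)\,dz+(\beta-1)f(\mathcal A).\tag{5}$$

For $\mathcal S\subseteq\mathcal A$, treat the agents with $o_i\notin\mathcal S$ by submodularity, and those with $o_i=a_i\in\mathcal S$ by curvature:

$$\begin{aligned}\sum_if(o_i\,|\,\mathcal S\setminus\{a_i\})&\ge f(\mathcal O\cup\mathcal S)-f(\mathcal S)+(1-\kappa_f)\sum_{a\in\mathcal S\cap\mathcal O}f(a)\\&\ge\mathsf{OPT}-f(\mathcal S)+(1-\kappa_f)\sum_{a\in\mathcal S}f(a).\end{aligned}$$

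The second line applies curvature to the actions of $\mathcal S\setminus\mathcal O$. Now take $\mathcal S=\mathcal A^z$. Since $\phi_{o_i}(\mathcal A,z)\ge f(o_i\,|\,\mathcal A^z\setminus\{a_i\})$ and $\sum_{a\in\mathcal A}f(a)\ge f(\mathcal A)$,

$$\sum_iu_{o_i}(\mathcal A)\ge\int_0^1e^{z-1}\big[\mathsf{OPT}-F(z)+(1-\kappa_f)zf(\mathcal A)\big]dz.\tag{6}$$

Subtracting (5) from (6) proves (4), because $\int_0^1e^{z-1}(F+F')\,dz=f(\mathcal A)$ and $\int_0^1ze^{z-1}dz=1/e$.

**Step 2: The total size of the rewards.** Let $\mathcal X$ be the set of actions of the exploring agents in an epoch, together with their marks. Its distribution is the same in every epoch. Put $U_a(\mathcal X)=\int_0^1\phi_a(\mathcal X,z)\,dz$. We claim that

$$\sum_{a\in\mathcal V}\sqrt{\mathbb E\,U_a(\mathcal X)^2}\le\frac{2m\beta}\delta\,\mathsf{OPT}.\tag{7}$$

Split $\mathcal X$ into $\mathcal X'$ and $\mathcal X''$ by independent fair coins. By monotonicity, $U_a(\mathcal X)^2\le U_a(\mathcal X')U_a(\mathcal X'')$.

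Fix an agent $j$, and condition on the entries of all other agents in both sets. The two factors then have the form $c'-\psi'$ and $c''-\psi''$, where $c',c''$ are constants and $\psi',\psi''\ge0$. Here $\psi'$ vanishes when $j$ is absent from $\mathcal X'$, and $\psi''$ vanishes when $j$ is absent from $\mathcal X''$. Thus $\psi'\psi''=0$, and the factors have non-positive covariance.

Replacing the two entries of $j$ by independent entries with the same marginals therefore cannot decrease the expected product. Doing so for each $j$ in turn makes the two sets independent. Hence

$$\mathbb E\,U_a(\mathcal X)^2\le\big(\mathbb E\,U_a(\mathcal X')\big)^2.$$

The event $a\in\mathcal X'$ has probability at least $\delta/(2m)$ and is independent of $U_a(\mathcal X')$. By (3),

$$\frac\delta{2m}\sum_{a\in\mathcal V}\mathbb E\,U_a(\mathcal X')\le\mathbb E\sum_{a\in\mathcal X'}U_a(\mathcal X')\le\beta\,\mathbb Ef(\mathcal X')\le\beta\,\mathsf{OPT}.$$

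This proves (7).

**Step 3: Regret.** Consider $J$ complete epochs, with joint actions $\mathcal A_1,\dots,\mathcal A_J$. Fix agent $i$. Let $p_s$ be its distribution in epoch $s$, let $v_s$ be its update vector (zero if it does not explore), and let $\Gamma_s=\sum_{s'\le s}\|v_{s'}\|^2$.

Let $p^\star$ be the point mass at $o_i$, and put $D_s=\|p_s-p^\star\|^2\le2$. Projection does not increase distances, so whenever $\Gamma_s>0$,

$$\langle v_s,p^\star-p_s\rangle\le\frac{\sqrt{\Gamma_s}}2(D_s-D_{s+1})+\frac{\|v_s\|^2}{2\sqrt{\Gamma_s}}.$$

The first terms sum to at most $\sqrt{\Gamma_J}$, by summation by parts. The second term is at most $\sqrt{\Gamma_s}-\sqrt{\Gamma_{s-1}}$. Therefore

$$\sum_{s\le J}\langle v_s,p^\star-p_s\rangle\le2\sqrt{\Gamma_J}.\tag{8}$$

Given the past and the other agents' actions, $v_s$ has mean $(u_a(\mathcal A_s))_{a\in\mathcal V_i}$. Since $\mathcal X\subseteq\mathcal A_s$, the reward of action $a$ is at most $U_a(\mathcal X)$, computed with the marks drawn by agent $i$. Hence

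$$\mathbb E\|v_s\|^2\le\frac m\delta\sum_{a\in\mathcal V_i}\mathbb E\,U_a(\mathcal X)^2.$$

By Jensen's inequality and (7), the expected right side of (8), summed over all agents, is at most $4\beta(m/\delta)^{3/2}\sqrt J\,\mathsf{OPT}$.

The agent follows $p_s$ with probability $1-\delta$, so

$$\mathbb E\langle v_s,p_s\rangle\le(1+2\delta)\,\mathbb E\,u_{a_{i,s}}(\mathcal A_s).$$

Also, $\sum_iu_{a_{i,s}}(\mathcal A_s)\le\beta\,\mathsf{OPT}$ by (3). Together with (8), these bounds give

$$\frac1J\,\mathbb E\sum_{s,i}\big[u_{o_i}(\mathcal A_s)-u_{a_{i,s}}(\mathcal A_s)\big]\le\beta\Big(2\delta+\frac{4(m/\delta)^{3/2}}{\sqrt J}\Big)\mathsf{OPT}.$$

Insert (4) and divide by $\beta-(1-\kappa_f)/e\ge\beta/2$. With $J=\lfloor T/H\rfloor$, the incomplete last epoch costs at most $1/J$, so

$$R_T\ge\frac{e-1}{e\beta-1+\kappa_f}-4\delta-\frac{8(m/\delta)^{3/2}}{\sqrt J}-\frac1J.$$

For $\delta=\epsilon/8$ and $J\ge2^{19}m^3/\epsilon^5$, the three error terms sum to at most $\epsilon$. Thus $C=2^{20}$ works. ∎

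## Appendix B: Guarantees of Neighbor Selection

**Proof of Lemma 1.** Agents outside $\mathcal M_i$ do not affect the marginal gains of $i$. The sum in (2) therefore telescopes to $f(\mathcal A)$, and the loss is $1$.

The set $\mathcal P_j$ is a projection of $\mathcal P$. It has at most $L$ elements and shatters no set of more than $d$ agents. If $S\subseteq[j]$ and $|S|>d$, then some vector $\eta\in\{0,1\}^S$ is not realized. Hence $\prod_{h\in S}(y_h+\eta_h-1)$ vanishes on $\mathcal P_j$, which expresses $y^S$ through monomials of lower degree. It follows that the monomials of degree at most $d$ span all functions on $\mathcal P_j$.

A basis can be found in polynomial time. Start from the constant monomial. In each round, multiply the current basis by every variable, and add products one at a time when they enlarge the span. After $s$ rounds the span contains all monomials of degree at most $s$, so at most $d$ rounds are needed.

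For each of the $|\mathcal P_j|$ basis sets $S$, the agent observes

$$f\big(a_i\,|\,\{a_h\}_{h\in S\cup\{j+1\}}\big)=\sum_{y\in\mathcal P_j}y^S\,w_{j+1}(y,1).$$

No other $y$ contributes, since $0\le w_{j+1}(y,1)\le w_j(y)$. The system is invertible. It determines $w_{j+1}(y,1)$, and then $w_{j+1}(y,0)=w_j(y)-w_{j+1}(y,1)$.

The initial mass $f(a_i)$ is available at every step. After at most $L\Delta$ steps, the agent thus knows the final measure $w$. For every $S\subseteq\mathcal M_i$, it can then compute $f(a_i\,|\,\{a_h\}_{h\in S})=\sum_yy^Sw(y)$. ∎

**Proof of Lemma 2.** Let $\Sigma=I+K_{\mathcal A}$. The observed values are the logarithms of principal minors of $\Sigma$. The first $\binom{n-1}2$ steps reveal all minors of orders one and two. These determine the diagonal of $\Sigma$, the absolute values of its other entries, and hence $G[\mathcal A]$.

Conjugation by a diagonal $\pm1$ matrix preserves all principal minors. We may therefore assume that the entries on tree edges are positive. We recover the signs of the non-tree edges $\{a,a'\}$ in non-decreasing order of $\operatorname{depth}(a)+\operatorname{depth}(a')$.

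Let $\mathcal W$ be the union of the tree paths from $a$ and $a'$ to the root. It has at most $4\rho\le\alpha$ actions besides $a_i$, so the agent can hear all of them in one step.

Consider any other edge of $G[\mathcal W]$. If both ends lie on one of the two paths, it is a tree edge, because the tree is breadth-first. Otherwise it joins the two paths and has a smaller sum of depths. In both cases its sign is already known.

Take a shortest path from $a$ to $a'$ in $G[\mathcal W]$ that avoids the edge $\{a,a'\}$. With that edge, it forms a chordless cycle $\mathcal Z$. In the expansion of $\det\Sigma_{\mathcal Z}$, the two traversals of the cycle contribute

$$2(-1)^{|\mathcal Z|-1}\prod_{\{x,x'\}\text{ an edge of }\mathcal Z}\Sigma_{xx'}.$$

Every other nonzero term involves only diagonal entries and squared entries. Thus $f(\mathcal Z)$ determines the sign of $\Sigma_{aa'}$.

There are at most $\binom{n-1}2$ non-tree edges. Within $n^2$ steps, the agent therefore knows $\Sigma$ on $\mathcal B(a_i,\mathcal A)\cup\{a_i\}$ up to conjugation. This determines $f$ on every subset of that set. ∎

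**Proof of Lemma 3.** Fix an ordering of $\mathcal A$. Give each action the weight $w(a)=f(a\,|\,\mathcal B(a,\mathcal A)\cap\mathcal A_{<a})$, and put $\beta=n^{1/(\rho+1)}$.

While an action of positive weight remains, pick a heaviest remaining action. Let $\mathcal D_s$ be the ball of radius $s$ around it in the remaining graph. Since $w(\mathcal D_{\rho+1})\le n\,w(\mathcal D_0)$, some $s\in\{0,\dots,\rho\}$ satisfies $w(\mathcal D_{s+1})\le\beta\,w(\mathcal D_s)$. Declare $\mathcal D_s$ a cluster, and delete $\mathcal D_{s+1}$.

The clusters carry at least a $1/\beta$ fraction of the total weight. Any two actions of a cluster $\mathcal D$ are within distance $2\rho$ in $G[\mathcal A]$, so $\mathcal D\setminus\{a\}\subseteq\mathcal B(a,\mathcal A)$ for $a\in\mathcal D$. By submodularity,

$$w(\mathcal D)\le\sum_{a\in\mathcal D}f(a\,|\,\mathcal D\cap\mathcal A_{<a})=f(\mathcal D).$$

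No edge joins two clusters, so $K$ is block diagonal on their union. Therefore

$$w(\mathcal A)\le\beta\sum_{\mathcal D}f(\mathcal D)=\beta f\Big(\bigcup\mathcal D\Big)\le\beta f(\mathcal A).$$

Finally, $\rho+1\ge(\alpha+1)/4$. ∎

**Proofs of Theorems 1 and 2.** Theorem 1 follows from Proposition 1 and Lemma 1. Theorem 2 follows from Proposition 1 and Lemmas 2 and 3, since $e\beta-1+\kappa_f\le e\beta$. If $\alpha\ge4\epsilon^{-1}\ln n$, then $n^{-4/(\alpha+1)}\ge e^{-\epsilon}\ge1-\epsilon$. ∎

**Proof of Corollary 1.** The boundaries of $s\ge1$ sectors lie on $3s$ lines and circles. Any $N$ lines and circles cut the plane into at most $N^2-N+2$ regions. Hence at most $9s^2$ patterns on $s$ agents have positive measure. This gives $L\le9\Delta^2$. Since $2^{10}>900$, no ten agents are shattered. ∎

**Proof of Corollary 2.** Each step of either probing procedure uses one round of communication and at most six evaluations of $f$. ∎

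## Appendix C: Impossibility Results

We reduce Theorems 3 and 4 to the construction of pairs of functions that agree on small sets.

**Definition 5** (Twins). *Normalized, non-decreasing submodular functions $g_+,g_-$ on $[b]$, with $g_+([b])>0$, are $(\ell,\xi)$-twins if they agree on all sets of size less than $\ell$, and*

$$g_-([b])\le\xi\,g_+([b]),\qquad g_+(j)\le2g_+([b])/b\quad\text{for all }j\in[b].$$

Given twins with $b\le n$, give every agent $m=\lceil\xi^{-1/2}\rceil$ actions. For an injection $\pi:[b]\to\mathcal N$ and a set $\mathcal S$ of actions, let $S_k$ be the set of $j\in[b]$ such that $\mathcal S$ contains the $k$-th action of agent $\pi(j)$. For $\sigma\in[m]$, define

$$f_{\pi,\sigma}(\mathcal S)=g_+(S_\sigma)+\sum_{k\ne\sigma}g_-(S_k).\tag{9}$$

If the twins count targets, so does (9), using disjoint targets for different $k$. If they are Gaussian, so is (9), with a block-diagonal matrix. Agents outside the image of $\pi$ have empty footprints or zero rows.

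**Lemma 4** (Twins Give Hard Instances). *For every algorithm and every $T$:*

*(i) If $\alpha\le\ell-2$, some instance (9) has $R_T\le3\sqrt\xi$.*

*(ii) If the network is $f$-agnostic, some instance (9) has $R_T\le3\sqrt\xi+nT\big((\alpha+1)b/n\big)^\ell$.*

*Proof.* Choose $\pi$ and $\sigma$ uniformly, independently of each other and of the algorithm's seed. Say that the run is *exposed* if some set $\mathcal N_{i,t}\cup\{i\}$ contains $\ell$ agents from the image of $\pi$.

In case (i), no run is exposed. In case (ii), exposure depends only on $\pi$ and the seed. Any fixed $\ell$ agents lie in the image with probability at most $(b/n)^\ell$. By a union bound, exposure has probability at most $nT((\alpha+1)b/n)^\ell$.

Fix $\pi$ and a seed for which the run is not exposed. Every evaluation then returns $\sum_kg_-(S_k)$. By induction on $t$, the actions played do not depend on $\sigma$. For a joint action, the sets $S_k$ partition $[b]$. By subadditivity, its value averaged over $\sigma$ is at most

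$$\Big(\frac2m+(m-1)\xi\Big)g_+([b])\le3\sqrt\xi\,g_+([b]).$$

Every instance has $\mathsf{OPT}\ge g_+([b])$, and an exposed run has ratio at most $1$. The claimed bounds thus hold on average over $(\pi,\sigma)$, and hence for some instance. ∎

**Lemma 5** (Coverage Twins). *For $\ell\ge2$ and a prime power $q$, there are target-counting $(\ell,2/q)$-twins with $q\le b\le2q^{\ell-1}$. The resulting instances (9) have $L\le q^{\ell^2}$ and overlap dimension at most $\ell-2$.*

*Proof.* The ground set consists of the $b=(q^\ell-1)/(q-1)$ one-dimensional subspaces of $\mathbb F_q^\ell$, which we call points. Give a subspace of codimension $k$ the weight $q^{\binom k2}$. For each nonzero subspace $W$, create as many targets as its weight, each covered by exactly the points of $W$. Let $g_+$ count the covered targets with $\dim W$ odd, and $g_-$ those with $\dim W$ even.

Let $U$ be a subspace of codimension $s\ge1$. The $q$-binomial theorem gives

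$$\sum_{W\supseteq U}q^{\binom{\operatorname{codim}W}2}x^{\operatorname{codim}W}=\prod_{h=0}^{s-1}(1+q^hx).$$

Setting $x=\pm1$ shows that the subspaces $W\supseteq U$ of each parity have total weight

$$\prod_{h=1}^{s-1}(1+q^h).\tag{10}$$

*Agreement.* Apply (10) to the span of a nonempty set of fewer than $\ell$ points. The number of targets covered by all of these points is the same for both functions. By inclusion–exclusion, $g_+$ and $g_-$ agree on sets of size less than $\ell$.

*Total values.* For $U=0$, (10) gives $g_+([b])=\prod_{h=1}^{\ell-1}(1+q^h)$. The zero subspace has no targets, so $g_-([b])=g_+([b])-q^{\binom\ell2}$. Hence

$$\frac{g_-([b])}{g_+([b])}=1-\prod_{h=1}^{\ell-1}\frac1{1+q^{-h}}\le\sum_{h\ge1}q^{-h}\le\frac2q.$$

*Single points.* When $U$ is a point $j$, (10) gives $g_\pm(j)=g_+([b])/(1+q^{\ell-1})$. This is at most $2g_+([b])/b$, and also at most $q^{\ell^2}$.

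*Overlap dimension.* Suppose a set of agents is shattered within the footprint of a point $j$. Their actions must belong to the same summand of (9) as $j$, so they form a set $S$ of points. For each $j'\in S$, some subspace contains $j$ and $S\setminus\{j'\}$ but not $j'$. Thus $S\cup\{j\}$ is linearly independent, and $|S|\le\ell-1$.

If $|S|=\ell-1$, then $S\cup\{j\}$ is a basis. Shattering then requires targets from both the whole space and a hyperplane. Their dimensions have opposite parity, so they cannot occur in the same summand. Hence $|S|\le\ell-2$. ∎

**Lemma 6** (Gaussian Twins). *For $\ell\ge3$ and $s\ge1$, there are Gaussian $(\ell,2e^{-s/\ell})$-twins with $b=\ell^s$.*

*Proof.* Let $\Pi_-$ be the $\ell\times\ell$ cyclic shift matrix. Obtain $\Pi_+$ from it by negating one nonzero entry. Put

$$Q_\pm=(I-\Pi_\pm)(I-\Pi_\pm)^\top,\qquad K_\pm=(8Q_\pm)^{\otimes s},$$

and let $g_\pm$ be the Gaussian objectives of $K_\pm$. The matrices $Q_\pm$ have diagonal $2$, and their other nonzero entries lie on the edges of an $\ell$-cycle. They differ only in the sign of one edge. Moreover, $\|Q_\pm\|\le4$, $\operatorname{rank}Q_-=\ell-1$, and $\det Q_+=4$.

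*Agreement.* Expand a principal minor of $K_\pm$ of order less than $\ell$, and split each permutation into cycles. In each tensor coordinate, a cycle with nonzero product traces a closed walk of length less than $\ell$ on the $\ell$-cycle, possibly with pauses. Such a walk misses an edge, so it lies in a path and crosses every edge an even number of times. Its product is therefore the same for $Q_+$ and $Q_-$.

Hence these minors agree. Since $\det(I+K_S)$ is the sum of all principal minors of $K_S$, the functions $g_\pm$ agree on sets of size less than $\ell$.

*Values.* We have $g_+([b])\ge\ln\det K_+\ge bs\ln8$. Every eigenvalue and diagonal entry of $K_\pm$ is at most $32^s$, and $\ln(1+32^s)\le2s\ln8$. Thus $g_+(j)\le2g_+([b])/b$. Since $K_-$ has rank $(\ell-1)^s$,

$$g_-([b])\le(\ell-1)^s\cdot2s\ln8\le2e^{-s/\ell}g_+([b]).\qquad∎$$

**Proof of Theorem 3.** (i) If $n<2^{d+2}$, the bound exceeds $1$. Otherwise, let $\ell=d+2$, and let $q\ge2$ be the largest power of two with $2q^{d+1}\le n$. Then $q\ge n^{1/(d+1)}/4$. Lemmas 4(i) and 5 give

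$$R_T\le3\sqrt{2/q}\le9\,n^{-1/(2d+2)}.$$

(ii) If $n<\ell$, the bound exceeds $1$. Otherwise, let $s=\lfloor\ln n/\ln\ell\rfloor$. Then $\ell^s\le n$ and $2e^{-s/\ell}\le4n^{-1/(\ell\ln\ell)}$. Apply Lemmas 4(i) and 6. ∎

**Proof of Theorem 4.** Fix $\ell=\lceil2(\lambda+2)/\gamma\rceil$. In Lemma 5, take the largest power of two $q$ with $q^{\ell^2}\le n^{\gamma/2}$. In Lemma 6, take the largest $s$ with $2\ell^s\le n^{\gamma/2}$.

For large $n$, both constructions have $m\le b\le n^{\gamma/2}/2$ and $\xi\le n^{-c'}$, where $c'>0$ depends only on $\gamma$ and $\lambda$. The first also has $L\le n^{\gamma/2}$. Since $(\alpha+1)b/n\le n^{-\gamma/2}$, Lemma 4(ii) gives

$$R_T\le3n^{-c'/2}+n^{1+\lambda-\gamma\ell/2}\le3n^{-c'/2}+\frac1n.$$

Any positive $c<\min\{c'/2,1\}$ proves the theorem. ∎

**Proof of Proposition 2.** Place one target at each of the $n$ points of a projective plane of order $q$, and assign one line to each agent. An agent may cover either the $q+1$ targets on its line, or $q/2$ further targets that no other agent can cover. Thus $\mathsf{OPT}\ge nq/2$.

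Each other line meets the agent's line in one point. Within that line, two other lines therefore have equal or disjoint traces, so $d\le1$.

Against any $\alpha\le q/4$ neighbors, the line has reward at least $q+1-\alpha>3q/4$, while the private action has reward $q/2$. Expected regret $o(T)$ thus forces each agent to play its line in all but $o(T)$ steps in expectation. When all agents play their lines, the value is $n$. Hence $\limsup_TR_T\le2/q$. ∎

## References

[1] Z. Xu and V. Tzoumas, "Self-configurable mesh-networks for scalable distributed submodular bandit optimization," arXiv:2602.19366, 2026.

[2] M. Fisher, G. Nemhauser, and L. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, 1978.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

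[4] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[5] Q. Zhang et al., "Near-optimal online learning for multi-agent submodular coordination: Tight approximation and communication efficiency," *ICLR*, 2025.

[6] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," *IEEE Trans. Control Netw. Syst.*, 2018.

[7] D. Grimsman, M. S. Ali, J. Hespanha, and J. Marden, "The impact of information in distributed submodular maximization," *IEEE Trans. Control Netw. Syst.*, 2019.

[8] A. Downie, B. Gharesifard, and S. L. Smith, "Submodular maximization with limited function access," arXiv:2201.00724, 2022.

[9] Z. Xu and V. Tzoumas, "Distributed online submodular maximization under communication delays: A simultaneous decision-making approach," arXiv:2603.27803, 2026.

[10] P. Sharma, A. Navsalkar, Z. Xu, and V. Tzoumas, "Optimistic distributed submodular coordination with applications to multi-target tracking with multiple robots," arXiv:2610.19417, 2026.

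[11] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, 1990.

[12] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: Exact and approximate," *Combinatorica*, 1996.

[13] D. Chakrabarty and Z. Huang, "Recognizing coverage functions," *SIAM J. Discrete Math.*, 2015.

[14] A. Gao and W. Gao, "A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection," arXiv:2612.23797, 2026.

[15] R. Smolensky, "Well-known bound for the VC-dimension made easy," *Comput. Complexity*, 1997.

[16] L. Yang, S. Hanneke, and J. Carbonell, "A theory of transfer learning with applications to active learning," *Machine Learning*, 2013.

[17] X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, and M. Tancer, "Simplifying inclusion-exclusion formulas," arXiv:1207.2591, 2012.

[18] J. Rising, A. Kulesza, and B. Taskar, "An efficient algorithm for the symmetric principal minor assignment problem," *Linear Algebra Appl.*, 2015.

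[19] J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet, "Learning determinantal point processes with moments and cycles," arXiv:1703.00539, 2017.

[20] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[21] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM J. Comput.*, 2014.

[22] M. Gairing, "Covering games: Approximation through non-cooperation," *WINE*, 2009.

[23] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, 2015.

[24] F. Orabona, "A modern introduction to online learning," arXiv:1912.13213, 2019.
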